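# General Aff(2)-Equivariant Steerable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernels of a steerable CNN obey a linear constraint, determined by a matrix group $G$ and by the representations under which the features transform. Weiler and Cesa solved it for the closed subgroups of $\mathrm O(2)$, and later work covers all compact groups. We remove compactness in the plane. We determine all locally $p$-integrable solutions for arbitrary finite-dimensional representations of every subgroup of $\mathrm{GL}(2,\mathbb R)$, apart from one class arising from infinitely generated Fuchsian groups. For that class we determine the continuous solutions on the cone over the limit set. For lattices, the decomposition into irreducible representations has to be replaced by a filtration by growth rates. Irreducible field types then admit only polynomial kernels, while reducible ones can admit more: for $\mathrm{SL}(2,\mathbb Z)$, such kernels arise from modular cusp forms.

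## 1 Introduction

Steerable CNNs [2, 3] describe features as fields that transform under a representation of a group $G$. Their convolutions are equivariant exactly when the kernels satisfy the $G$-steerability constraint, so building such a network begins with solving it. Weiler and Cesa [1] did this for all closed $G\le\mathrm O(2)$ by splitting the field types into irreducible representations (irreps) and expanding each block in a Fourier series. Planar signals are also scaled, sheared and boosted. The constraint is known for all of these transformations [6, 7], but neither step of that solution carries over. Representations need not split into irreps, and orbits may be dense in the plane.

The most general complete solutions known to us are the Wigner–Eckart theorem of Lang and Weiler [4] and its extension by Cesa, Lang and Weiler [5]. Both require $G$ to be compact. For non-compact groups, Zhdanov et al. [8] parameterize $\mathrm O(p,q)$-steerable kernels between multivector fields, and Garbarz [9] obtains Lorentz-steerable bases on individual orbits. Finite-dimensional versions of the constraint are treated in [10, 11]. Working orbit by orbit does not suffice for a group like $\mathrm{SL}(2,\mathbb Z)$. Almost every orbit is then free and carries as many solutions as the kernel has entries, but these rarely assemble into a measurable kernel.

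Our main result, Theorem 3, solves the constraint for a class of groups that includes every finitely generated and every closed, compactly generated subgroup of $\mathrm{GL}(2,\mathbb R)$. The representations need not be unitary, completely reducible or continuous. Theorem 5 treats continuous kernels without any finiteness assumption. The part of Theorem 3 on proper actions follows the known principle of steering a kernel from orbit representatives [3, 9]. The main new step is the solution for lattices.

Some non-polynomial solutions for lattices are known in other language. They occur as boundary values of Eichler integrals, see [14], and are closely related to Barbot's non-smooth limit curves of reducible surface group representations [12]. Bonatti, Eskin and Wilkinson [13] study a neighbouring rigidity question, for measures on projectivized flat bundles. We add a necessary and sufficient condition, valid for every representation, that accounts for all solutions. Our proofs borrow three ideas:

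- zooming in at conical limit points, and estimating over shadows, as in the work of Sullivan and Tukia [15, 16];
- the linear independence of non-polynomial ridge functions [18];
- the use of mixing to evaluate sums over a lattice, due to Margulis and developed in [17].

## 2 General Aff(2)-equivariant steerable kernels

Section 2.1 sorts the planar groups into classes, and Section 2.2 recalls the constraint. Section 2.3 introduces the growth filtration. The solutions are stated in Sections 2.4 and 2.5 and derived in the appendices.

### 2.1 Affine symmetries of the plane

We consider the groups $(\mathbb R^2,+)\rtimes G\le\mathrm{Aff}(2)$ with $G\le\mathrm{GL}(2):=\mathrm{GL}(2,\mathbb R)$. Put
$$\hat g=\frac{g}{\sqrt{|\det g|}},\qquad \Gamma=\{\hat g: g\in G\},\qquad \Gamma_+=\Gamma\cap\mathrm{SL}(2),\qquad s_u=\begin{pmatrix}1&u\\0&1\end{pmatrix},$$
and let $N=\{s_u:u\in\mathbb R\}$ be the group of shears. If $\Gamma$ is discrete, $\Lambda\subset\mathbb P^1$ denotes its limit set.

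| class | definition | examples |
|---|---|---|
| proper | unimodular, and acts properly on an invariant open set $\Omega$ of full measure | closed subgroups of $\mathbb R_{>0}\mathrm O(2)$ or $\mathbb R_{>0}\mathrm O(1,1)$, Schottky groups |
| shear | up to conjugation, upper triangular and contains $N$ | the full triangular group |
| full | contains $\mathrm{SL}(2)$ | $\mathrm{SL}(2)$, $\mathrm{GL}(2)$ |
| lattice | $\Gamma$ discrete, $\Gamma_+$ of finite covolume | $\mathrm{GL}(2,\mathbb Z)$, cocompact Fuchsian groups |
| exceptional | $\Gamma$ discrete, infinite covolume, $\Lambda$ of positive length | only infinitely generated $\Gamma$ |

*Table 1: Classes of closed subgroups of $\mathrm{GL}(2)$.*

**Lemma 1.** Every closed $G\le \mathrm{GL}(2)$ belongs to at least one class of Table 1. It is not exceptional if it is compactly generated or has a dense finitely generated subgroup.

### 2.2 Steerable feature fields and convolutions

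A field of type $\rho_{\rm in}$ transforms as $f\mapsto\rho_{\rm in}(g)f(g^{-1}(\cdot-t))$. Convolution with $k$ maps such fields equivariantly to fields of type $\rho_{\rm out}$ if and only if [6, 7]
$$k(gx)=|\det g|^{-1}\rho_{\rm out}(g)\,k(x)\,\rho_{\rm in}(g)^{-1}.$$
The right-hand side defines a representation $\rho$ on $V=\mathbb R^{c_{\rm out}\times c_{\rm in}}$. We therefore study, for any finite-dimensional real representation $(\rho,V)$, the constraint
$$k(gx)=\rho(g)k(x)\qquad\text{for each }g\in G\text{ and almost every }x.\tag{1}$$
Fix $1\le p<\infty$ and let $\mathcal K^p(G,V)$ be the space of solutions in $L^p_{\rm loc}(\mathbb R^2,V)$. Such kernels act on bounded, compactly supported fields. Integrability is required only locally, since an unbounded group has no non-zero solution in $L^2(\mathbb R^2,V)$; see Appendix B.

**Lemma 2.** Let $G\le\mathrm{GL}(d)$ and $\rho$ be arbitrary. There is a largest subrepresentation $V^{\rm c}$ on which $\rho$ extends to a continuous representation of the closure $\overline G$. The measurable solutions for $(G,V)$ and for $(\overline G,V^{\rm c})$ coincide.

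From now on we may thus assume that $G$ is closed and $\rho$ is continuous.

### 2.3 Growth filtration of the kernel constraint

Let $S_n=\mathrm{Sym}^n(\mathbb R^2)$ and $x^n=x^{\otimes n}\in S_n$. The dual of $S_n$ is the space $\mathrm{Pol}_n$ of homogeneous polynomials of degree $n$, with $\langle q,x^n\rangle=q(x)$. A function is *homogeneous of degree $n$* if $f(tx)=t^nf(x)$ for all $t\ne0$. The polynomial solutions of (1) are the finite sums of the kernels
$$x\mapsto T(x^n),\qquad T\in\mathrm{Hom}_G(S_n,V).\tag{2}$$

Let $G$ be in the lattice class. For $n\ge0$, let $V_n$ be the subrepresentation on which every positive scalar matrix $t\in G$ acts by $t^n$. On $V_n$,
$$\rho_n(\hat g)=|\det g|^{-n/2}\rho(g)$$
is a well-defined representation of $\Gamma$. If $G=\Gamma$, then simply $V_n=V$ and $\rho_n=\rho$. We compare the mean growth of $v\in V_n$ with that of $S_n$ by
$$m_n(v,R)=R^{-n}\Big(R^{-2}\sum_{\gamma\in\Gamma,\ \|\gamma\|\le R}|\rho_n(\gamma)v|^p\Big)^{1/p},$$
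where $\|\cdot\|$ is the operator norm, and define
$$V_n^+=\Big\{v\in V_n:\sup_{R\ge1}m_n(v,R)<\infty\Big\},\qquad V_n^-=\Big\{v\in V_n:\lim_{R\to\infty}m_n(v,R)=0\Big\}.$$
Both are subrepresentations, since $m_n(\rho_n(\delta)v,R)\le\|\delta\|^{n+2/p}\,m_n(v,\|\delta\|R)$ for $\delta\in\Gamma$.

For any $G$, a sequence $\gamma_j\in\Gamma$ *approaches $x\neq0$ conically* if $\|\gamma_j\|\to\infty$ while $\|\gamma_j\|\,|\gamma_j^{-1}x|$ stays bounded. For a lattice, almost every $x$ admits such a sequence (Appendix D).

### 2.4 General solution of the kernel constraint for GL(2) and subgroups

**Theorem 3.** Let $G\le\mathrm{GL}(2)$ be closed and not exceptional, and let $(\rho,V)$ be any continuous finite-dimensional representation.

**(a) Proper groups.** Let $Y\subset\Omega$ be a Borel set meeting each orbit once. There is a measure $\nu$ on $Y$ with
$$\int_\Omega f\,dx=\int_Y\int_G f(gy)\,|\det g|\,dg\,d\nu(y)\qquad(f\ge0).\tag{3}$$
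The measurable solutions are exactly the kernels $k(gy)=\rho(g)w(y)$, where $w:Y\to V$ is measurable and $w(y)$ is fixed by the stabilizer of $y$. The profile $w$ is unique $\nu$-almost everywhere. The kernel lies in $\mathcal K^p$ if and only if, for all $R$,
$$\int_Y\int_{\{g:\,|gy|\le R\}}|\rho(g)w(y)|^p\,|\det g|\,dg\,d\nu(y)<\infty .$$

**(b) Shear groups.** Choose coordinates in which $G$ is upper triangular. Let $W\subset V$ be the subspace fixed by all $\mathrm{diag}(a,1)\in G$. The group $D=\{b:\mathrm{diag}(a,b)\in G\text{ for some }a\}\le\mathrm{GL}(1)$ acts on $W$ by $\varrho(b)=\rho(\mathrm{diag}(a,b))$. Let $Y$ be a Borel set of representatives of $\mathbb R^*/\overline D$. The measurable solutions are exactly
$$k(x_1,x_2)=\rho(s_{x_1/x_2})\,\kappa(x_2),\qquad\kappa(by)=\varrho(b)w(y)\quad(b\in\overline D,\ y\in Y),$$
with $w:Y\to W^{\rm c}$ measurable. The kernel lies in $\mathcal K^p$ if and only if $\int_{|t|\le R}\int_{|ut|\le R}|\rho(s_u)\kappa(t)|^p|t|\,du\,dt<\infty$ for all $R$.

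**(c) Full groups.** The measurable solutions are the polynomial ones, spanned by (2).

**(d) Lattices.** The space $\mathcal K^p(G,V)$ has dimension at most $\dim V$, and there is an isomorphism
$$\boxed{\ \bigoplus_{n\ge0}\mathrm{Hom}_G\big(S_n,\;V_n^+/V_n^-\big)\ \xrightarrow{\ \sim\ }\ \mathcal K^p(G,V),\qquad T\mapsto k_T.\ }\tag{4}$$
For $T$ in the $n$-th summand, $k_T$ is the unique element of $\mathcal K^p$ that is homogeneous of degree $n$, takes values in $V_n^+$, and satisfies $k_T(x)\equiv T(x^n)$ modulo $V_n^-$.

This kernel is computed as follows. Among the subrepresentations of $V_n^+$ with image $T(S_n)$ in $V_n^+/V_n^-$ there is a smallest one, $U_T$. Let $\tilde T:S_n\to U_T$ be any linear lift of $T$. Then, for almost every $x$ and every sequence $\gamma_j$ approaching $x$ conically,
$$k_T(x)=\lim_{j\to\infty}\rho_n(\gamma_j)\,\tilde T\big((\gamma_j^{-1}x)^n\big).\tag{5}$$

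Thus a linear map $S_n\to V_n^+$ only needs to be equivariant up to errors of slower growth. The limit (5) corrects these errors, and the corrected kernel need not be a polynomial. Between irreps no correction occurs.

**Corollary 4.** Let $G$ be in the lattice class and let $\rho_{\rm in},\rho_{\rm out}$ be direct sums of irreps. Then every measurable steerable kernel is almost everywhere a polynomial.

### 2.5 Continuous kernels without finiteness assumptions

Let $\Gamma$ be discrete with infinite limit set. This includes all lattices and all exceptional groups. Let $L\subset\mathbb R^2$ be the union of the lines in $\Lambda$. On $\mathbb R^2\setminus L$ the action is proper, and the parameterization of Theorem 3(a) applies there. It remains to solve the constraint on $L$.

Let $\mathcal M$ be the closure of $\mathbb R^*G$ in the space of all $2\times2$ matrices. Let $C_n^+\subset V$ be the largest subrepresentation on which $tg\mapsto t^n\rho(g)$ is well defined and extends continuously to $\mathcal M$. We again write $\rho_n$ for this extension. Let $C_n^-\subset C_n^+$ be the common kernel of the $\rho_n(P)$ with $P\in\mathcal M$ singular.

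**Theorem 5.** For every such $G$ and every $V$, the space of continuous solutions $k:L\to V$ is isomorphic to $\bigoplus_{n\geq 0}\mathrm{Hom}_G(S_n,C_n^+/C_n^-)$. The solution attached to $T$ is given by
$$k_T(Pz)=\rho_n(P)\,T(z^n)\qquad(P\in\mathcal M\text{ singular},\ z\in\mathbb R^2).\tag{6}$$
If $V$ is completely reducible, all these solutions are polynomial.

When $\Lambda=\mathbb P^1$, this describes all continuous steerable kernels on the plane.

## 3 Examples

### 3.1 Rotations and scalings

For $G=\mathrm{SO}(2)$, take for $Y$ the positive horizontal axis, and write $\psi(\phi)$ for the rotation by $\phi$. Between the irreps of frequencies $n,m>0$, Theorem 3(a) gives $k(r,\phi)=\psi(m\phi)\,w(r)\,\psi(-n\phi)$. Expanding $w(r)$ in the matrices $\psi(\alpha)\,\mathrm{diag}(1,\pm1)$ with $\alpha\in\{0,\pi/2\}$ yields
$$\psi\big((m\mp n)\phi+\alpha\big)\,\mathrm{diag}(1,\pm1).$$
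This is the angular basis found in [1].

For $G=\mathbb R_{>0}\mathrm{SO}(2)$, the set $Y$ is a point and $k(ge_1)=\rho(g)v$. Let the scalars act by $\rho(t)=t^A$. Then $k\in\mathcal K^p$ exactly when $\int_0^1|t^Av|^p\,t\,dt<\infty$. This means that $v$ lies in the sum of the generalized eigenspaces of $A$ whose eigenvalues have real part above $-2/p$.

### 3.2 Symmetries of the pixel grid

The group $G=\mathrm{SL}(2,\mathbb Z)$ consists of the orientation-preserving linear symmetries of $\mathbb Z^2$. For $x=(\xi,1)$, the sequence in (5) can be read off the convergents $p_j/q_j$ of the continued fraction of $\xi$. One takes $\gamma_j=\begin{pmatrix}p_j&p_{j-1}\\q_j&q_{j-1}\end{pmatrix}$ with $j$ odd.

Let $n\ge2$ be even, and let $c:G\to\mathrm{Pol}_n$ satisfy the cocycle relation $c_{\gamma\delta}=c_\gamma\circ\delta+c_\delta$. Consider kernels from scalar fields to fields of the type
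$$V_c=S_n\oplus\mathbb R,\qquad\rho(\gamma)(v,r)=\big(\gamma v,\ r+\langle c_\gamma,v\rangle\big).$$

**Proposition 6.** The space $\mathcal K^p(G,V_c)$ has dimension $2$ if $c_{s_1}(e_1)=0$, and dimension $1$ otherwise. In the first case it is spanned by $(0,1)$ and
$$x\mapsto\Big(x^n,\ \ q(x)+x_2^n\,\mathrm{Re}\sum_{m\ge1}\frac{a_m}{m^{n+1}}\,e^{2\pi i m x_1/x_2}\Big).$$
Here $q\in\mathrm{Pol}_n$, and $\sum a_me^{2\pi imz}$ is a cusp form of weight $n+2$ determined by $c$. Every such cusp form occurs for some $c$, and the kernel is not polynomial unless the form vanishes.

For instance, $n=10$ and Ramanujan's coefficients $a_m=\tau(m)$ give a continuous, non-polynomial steerable kernel with 12 channels. All $V_c$ have the same irreducible constituents, $S_n$ and $\mathbb R$. The constituents therefore determine neither the dimension of the kernel space nor the form of its elements.

## 4 Conclusions

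We extended the general solution of the planar kernel constraint from the closed subgroups of $\mathrm O(2)$ to all subgroups of $\mathrm{GL}(2)$ with non-exceptional closure, for arbitrary finite-dimensional field types. Proper and shear groups leave a profile on a set of orbit representatives free. Full groups and lattices leave finitely many parameters, which for lattices are counted by the growth filtration.

For exceptional groups we have not determined all locally integrable solutions. Their bounded, scale-invariant scalar solutions are the boundary values of bounded $\Gamma$-invariant harmonic functions on the hyperbolic plane, so a full answer would have to describe these on surfaces of infinite type. Distributional kernels and the empirical performance of the new kernels are also left open.

---

# Appendix

## A Conventions and background

For a measurable solution $k$, let $\langle k\rangle\subset V$ be the smallest subspace containing almost all values of $k$. It is a subrepresentation. Its dual is the $G$-invariant function space $E_k=\{\lambda\circ k:\lambda\in V^*\}$. We write $x\otimes\ell$ for the matrix $z\mapsto\ell(z)x$, $\mathbb S$ for the unit circle, and $a_t=\mathrm{diag}(t,1/t)$.

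We use the following standard results. In (F2)–(F4), $\Gamma$ is a discrete group of matrices of determinant $\pm1$.

**(F1)** With local convergence in measure, the measurable functions on $\mathbb R^d$ form a Hausdorff topological vector space $L^0$, on which $\mathrm{GL}(d)$ acts continuously. Its finite-dimensional subspaces are closed and carry their usual topology.

**(F2)** [19, 20] The limit set $\Lambda$ consists of the images of the limits of $\gamma_j/\|\gamma_j\|$ with $\|\gamma_j\|\to\infty$. The action on $\mathbb P^1\setminus\Lambda$ is properly discontinuous. The set $\Lambda$ is infinite exactly when $\Gamma$ has no finite orbit in $\mathbb P^1$. In that case $\Lambda$ is perfect, every orbit in it is dense, and $\Gamma$ contains a free group of rank two. If $\Gamma$ is finitely generated, then $\Gamma_+$ has finite covolume or $\Lambda$ has length zero.

**(F3)** [17] If $\Gamma_+$ has finite covolume, then $\Lambda=\mathbb P^1$, right translation by $a_t$ is mixing on $\Gamma_+\backslash\mathrm{SL}(2)$, and $\#\{\gamma\in\Gamma:\|\gamma\|\le R\}\sim c_\Gamma R^2$ with $c_\Gamma>0$.

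**(F4)** [21] If $\Gamma\le\mathrm{SL}(2)$ and $\Lambda$ is infinite, then $\Gamma$ has a dense orbit in $(L\setminus\{0\})/\pm1$.

**(F5)** [22] In characteristic zero, a tensor product of completely reducible finite-dimensional representations of any group is completely reducible.

## B Reduction of the group

### B.1 Proof of Lemma 1

Call $G$ *elementary* if its adjoint action preserves a line in $\mathfrak{sl}_2$. After conjugation, that line is spanned by the generator of rotations, by $\mathrm{diag}(1,-1)$, or by the generator of $N$. Accordingly, $G$ lies in $\mathbb R_{>0}\mathrm O(2)$, in the monomial matrices, or in the upper triangular matrices.

A non-elementary group has no finite orbit in $\mathbb P^1$. Indeed, an orbit of one or two points gives an invariant line in $\mathfrak{sl}_2$. A larger finite orbit makes $\Gamma$ finite, hence conjugate into $\mathrm O(2)$. Conversely, by (F2), $G$ is non-elementary whenever $\Gamma$ is discrete with infinite limit set.

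**Elementary groups.** Consider the following three groups and open sets:

- $\mathbb R_{>0}\mathrm O(2)$, acting on $\{x\ne0\}$;
- the monomial matrices, acting on $\{x_1x_2\ne0\}$;
- the group $B_1$ of upper triangular matrices with $|g_{11}|=|g_{22}|$, acting on $\{x_2\ne0\}$.

Each acts transitively with stabilizers of order two, hence properly. Each has an open abelian subgroup of index two. Their closed subgroups are therefore unimodular and belong to the proper class.

Now let $G$ be upper triangular. If $G\cap N=N$, it is a shear group. If $G\cap N$ is infinite cyclic, it is preserved by multiplication of $u$ by $g_{11}/g_{22}$ for every $g\in G$, so $G\le B_1$. If $G\cap N$ is trivial, $G$ is abelian. Then either $G\le B_1$, or some element has distinct eigenvalues and $G$ is diagonalizable.

**Non-elementary groups.** An invariant plane in $\mathfrak{sl}_2$ has an invariant orthogonal line under the Killing form, so $G$ acts irreducibly on $\mathfrak{sl}_2$. Hence each of $G_1=G\cap\mathrm{SL}(2)$ and $\overline\Gamma$ is either discrete or contains $\mathrm{SL}(2)$.

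Suppose $G$ is not full, so that $G_1$ is discrete. If $\overline\Gamma\supset\mathrm{SL}(2)$, this connected group normalizes $G_1$ and therefore centralizes it, so $G_1\subset\{\pm1\}$. But $G_1$ contains all commutators of $\Gamma$, and hence of $\overline\Gamma$, which is a contradiction. So $\Gamma$ is discrete.

The positive scalars in $G$ then form an open central subgroup, so $G$ is unimodular. Let $Q\subset\mathbb R^2\setminus L$ be compact. If $gQ\cap Q\neq\emptyset$, then $\hat g$ lies in a finite set by (F2), and consequently $|\det g|$ lies in a compact subset of $(0,\infty)$. Thus $G$ acts properly on $\mathbb R^2\setminus L$. It is in the proper class if $\Lambda$ has length zero, and otherwise in the lattice or the exceptional class.

Under either finiteness hypothesis of the lemma, a discrete $\Gamma$ is finitely generated. By (F2), $G$ is then not exceptional. ∎

### B.2 Proof of Lemma 2

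Suppose $\rho$ extends continuously on two subrepresentations $U_1,U_2$. The kernel of $U_1\oplus U_2\to U_1+U_2$ is $G$-invariant, hence $\overline G$-invariant. So $\rho$ extends on $U_1+U_2$, and $V^{\rm c}$ exists.

For a solution $k$, the space $E_k$ is $\overline G$-invariant by (F1). The equation $k\circ g=\bar\rho(g)k$ therefore defines a continuous representation $\bar\rho$ of $\overline G$ on $\langle k\rangle$ that extends $\rho$. Hence $\langle k\rangle\subset V^{\rm c}$, and $k$ is $\overline G$-steerable. The converse is immediate. ∎

### B.3 Globally square-integrable kernels

Let $0\neq k\in L^2(\mathbb R^2,V)$ solve (1), and let $f_i$ be an orthonormal basis of $E_k$. The maps $f\mapsto|\det g|^{1/2}f\circ g$ are orthogonal on $E_k$. So $\sum f_i^2\,dx$ is a non-zero, finite, $G$-invariant measure. If $\|g_j\|\to\infty$, then along a subsequence $g_j/\|g_j\|$ converges to a non-zero matrix, and $|g_jx|\to\infty$ for almost every $x$. This contradicts the invariance of the measure, so $G$ is bounded.

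## C Derivation for proper and shear groups

**Proof of Theorem 3(a).** The argument applies to a closed unimodular group acting properly on any invariant open $\Omega\subset\mathbb R^d$. Orbits are closed in $\Omega$, so a Borel transversal $Y$ exists [24, Theorem 12.16], and the projection $\Omega\to Y$ is Borel. There is also a continuous $\beta\ge0$ with $\int_G\beta(gx)\,dg=1$ on $\Omega$ [25].

Stabilizers are compact, so $J(gy)=|\det g|$ is well defined, and the measure $d\mu=dx/J$ is invariant. Let $\nu$ be the image of $\beta\mu$ in $Y$. By unimodularity,
$$\int f\,d\mu=\iint f(x)\beta(gx)\,dg\,d\mu=\int\beta(x)\int_Gf(gx)\,dg\,d\mu=\int_Y\int_Gf(gy)\,dg\,d\nu .$$
Applying this to $fJ$ gives (3).

Let $k$ be a Borel solution. By Fubini's theorem, for almost every $x$ the function $g\mapsto\rho(g)^{-1}k(gx)$ equals $k(x)$ almost everywhere. The set of $x$ for which this function is almost everywhere constant is $G$-invariant. Redefine $k$ to be that constant on this set, and zero elsewhere. Then (1) holds for all $g$ and $x$, so $w=k|_Y$ has the stated properties. Conversely, every such $w$ defines a solution. Uniqueness and the integrability criterion follow from (3). ∎

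**Proof of Theorem 3(b).** By (a), the solutions for $N$ are $k(x)=\rho(s_{x_1/x_2})\kappa(x_2)$ with $\kappa$ arbitrary. The group $G$ is generated by $N$ and its diagonal elements $\delta=\mathrm{diag}(a,b)$. Since $\delta s_u=s_{au/b}\,\delta$, the remaining constraint is $\kappa(bt)=\rho(\delta)\kappa(t)$.

The elements with $b=1$ force $\kappa$ to take values in $W$. What is left is the constraint for $(D,W)$ in dimension one. Lemma 2 replaces it by that for $(\overline D,W^{\rm c})$. As $\overline D$ acts freely and properly on $\mathbb R^*$, part (a) applies. The integrability criterion is the substitution $x=(ut,t)$. ∎

## D Structure of solutions for conical groups

Call $G$ *conical* if it is non-elementary and almost every $x$ is approached conically by a sequence in $\Gamma$.

Lattices are conical. By Poincaré recurrence, for almost every $h\in\mathrm{SL}(2)$ there are $t_j\to\infty$ with $ha_{t_j}=\gamma_jb_j$, where $\gamma_j\in\Gamma_+$ and $b_j$ is bounded. Then $\|\gamma_j\|\asymp t_j$ and $\gamma_j^{-1}he_1=b_je_1/t_j$. The group $\mathrm{SL}(2)$ is conical as well: take $\gamma_j=ha_j$.

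**Lemma D.1 (zooming in).** Let $f$ be a measurable, possibly vector-valued function on $\mathbb R^2$. For almost every $\xi$, the point $x=(\xi,1)$ has the following property. If $\gamma_j$ approaches $x$ conically and $P_j=\gamma_j/\|\gamma_j\|$ converges, then the limit is $x\otimes\ell$ with $\ell\ne0$, and
$$f(P_jz)\longrightarrow f(\ell(z)x)\qquad\text{locally in measure in }z.$$

*Proof.* Treating components separately and composing with $\arctan$, we may assume that $f$ is scalar, bounded and Borel. Put $F_\xi(t)=f(t\xi,t)$. Almost every $\xi$ is a Lebesgue point of $\xi\mapsto F_\xi\in L^1[-M,M]$ for all integers $M$. Fix such a $\xi$ and set
$$f_\varepsilon(t,r)=f(tx+\varepsilon re_1)=F_{\xi+\varepsilon r/t}(t).$$
Substituting $u=\varepsilon r/t$ gives
$$\int_{\frac1M\le|t|\le M}\int_{|r|\le M}|f_\varepsilon-f_0|\,dr\,dt\le\frac M\varepsilon\int_{|u|\le\varepsilon M^2}\|F_{\xi+u}-F_\xi\|_{L^1[-M,M]}\,du\ \xrightarrow{\varepsilon\to0}\ 0 .$$
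So $f_\varepsilon\to f_0$ locally in measure.

Let $\varepsilon_j=\|\gamma_j\|^{-2}=|\det P_j|$, and write $P_jz=\ell_j(z)x+\varepsilon_j\ell_j'(z)e_1$. The vectors $z_j=P_j^{-1}x$ are bounded because the approach is conical. From $\det(x,P_jz)=\pm\varepsilon_j\det(z_j,z)$ we get $\ell_j'=\pm\det(z_j,\cdot)$, so the forms $\ell'_j$ are bounded. Hence $\ell_j\to\ell$ and $P_j\to x\otimes\ell$, which has norm one.

The matrices $b_j$ with rows $\ell_j,\ell_j'$ are bounded and have determinant $\pm1$, and $f\circ P_j=f_{\varepsilon_j}\circ b_j$. Thus $f\circ P_j-f_0\circ b_j\to0$ locally in measure. By (F1), $f_0\circ b_j\to f(\ell(\cdot)x)$ along every subsequence on which $b_j$ converges, and therefore along the whole sequence. ∎

**Lemma D.2.** If $G$ is conical, every $G$-invariant measurable function is almost everywhere constant, and the measurable solutions of (1) form a space of dimension at most $\dim V$.

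For lattices inside $\mathrm{SL}(2)$, the first claim is Hedlund's ergodicity of the horocycle flow. The following proof allows arbitrary determinants.

*Proof.* Let $f$ be invariant. For almost every $x=(\xi,1)$ we can choose $P_j\to x\otimes\ell$ as in Lemma D.1. Each $P_j$ is a multiple of some $g_j\in G$. Choose $\delta\in G$ such that $\ell\circ\delta$ is not proportional to $\ell$. Since $P_j\delta=(g_j\delta g_j^{-1})P_j$, we have $f\circ P_j\circ\delta=f\circ P_j$. In the limit,
$$f(\ell(\delta z)x)=f(\ell(z)x)\qquad\text{for almost every }z.$$
As $\ell$ and $\ell\circ\delta$ are independent coordinates, $f$ is almost everywhere constant on $\mathbb Rx$. So $f$ is invariant under all non-zero scalars, and hence $f\circ P_j=f$. Passing to the limit once more shows that $f$ is constant.

Now let $k_1,\dots,k_m$ be linearly independent solutions. The space of linear relations between $k_1(x),\dots,k_m(x)$ depends measurably and $G$-invariantly on $x$, so it is almost everywhere constant. By independence it is zero. Hence $m\le\dim V$. ∎

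**Lemma D.3 (ridge functions).** Let $\varphi:\mathbb R\to\mathbb R$ be measurable, and suppose its dilates span a finite-dimensional space. Then $\varphi$ agrees almost everywhere with a function analytic on $\mathbb R\setminus\{0\}$. If moreover the functions $\varphi\circ\ell_i$ are linearly dependent in $L^0(\mathbb R^2)$ for some pairwise non-proportional, non-zero linear forms $\ell_i$, then $\varphi$ is a polynomial.

*Proof.* Let $H$ be the vector formed by a basis of the span. By (F1) there is a matrix $A$ with $H(rt)=r^AH(t)$ for each $r>0$ and almost every $t$. So $H(t)=|t|^AH_\pm$ on the two half-lines. Thus $\varphi$ is analytic there, and $\chi(t\,\tfrac{d}{dt})\varphi=0$, where $\chi$ is the characteristic polynomial of $A$.

Suppose $\varphi\circ\ell_1=\sum_{i\ge2}c_i\,\varphi\circ\ell_i$. Near a non-zero point of $\ker\ell_1$ the right-hand side is analytic, so $\varphi$ extends analytically across $0$. Its Taylor coefficients satisfy $\chi(n)\varphi_n=0$, so only finitely many are non-zero. ∎

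**Proposition D.4.** Let $G$ be conical, and let $E\subset L^0(\mathbb R^2)$ be finite-dimensional and invariant under $G$ and $\mathbb R^*$. Then $E=\bigoplus_{n\ge0}E_n$, where $E_n$ consists of homogeneous functions of degree $n$. Every non-zero $E_n$ contains $\mathrm{Pol}_n$.

*Proof.* Let $f\in E$, take $x,P_j,\ell$ as in Lemma D.1, and put $\varphi(t)=f(tx)$. Since $f\circ P_j\in E$ and $E$ is closed, $\varphi\circ\ell\in E$. In particular, the dilates of $\varphi$ span a finite-dimensional space. The functions $\varphi\circ\ell\circ g$, $g\in G$, also lie in $E$, and infinitely many of the forms $\ell\circ g$ are pairwise non-proportional. By Lemma D.3, $\varphi$ is a polynomial.

If $t^n$ occurs in $\varphi$, then $\ell^n\in E$, being a linear combination of dilates of $\varphi\circ\ell$. The $n$-th powers of $n+1$ pairwise non-proportional forms span $\mathrm{Pol}_n$. So $\mathrm{Pol}_n\subset E$ and $n<\dim E$.

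Thus, on almost every line through $0$, $f$ is a polynomial of degree less than $\dim E$. Inverting a Vandermonde matrix expresses its homogeneous parts as fixed linear combinations of the dilates $f(r\,\cdot)$, $r=1,\dots,\dim E$. Hence they lie in $E$. Applying the previous paragraph to $0\ne f\in E_n$ gives the last claim. ∎

We record three consequences for conical $G$.

**(i)** Every measurable solution is a finite sum of homogeneous solutions, each a linear combination of its dilates. To see this, let $E$ be spanned by the components of all solutions. It is finite-dimensional by Lemma D.2, and dilates of solutions are solutions.

**(ii)** If $k\ne0$ is a homogeneous solution of degree $n$, then $\mathrm{Pol}_n\subset E_k$. Equivalently, there is a linear map
$$\pi:\langle k\rangle\to S_n\qquad\text{with}\qquad\pi(k(x))=x^n.\tag{7}$$
It is surjective and $G$-equivariant.

**(iii)** The representation $S_n$ is irreducible, since every non-zero invariant subspace of $\mathrm{Pol}_n$ contains $\mathrm{Pol}_n$.

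**Proof of Corollary 4 and Theorem 3(c).** Let $G$ be conical and $V$ completely reducible, and let $k\neq0$ be a homogeneous solution of degree $n$. Then $\mathrm{Pol}_n$ has a $G$-invariant complement in $E_k$, which is also invariant under scalars. If it were non-zero, it would contain $\mathrm{Pol}_n$ by Proposition D.4. So $E_k=\mathrm{Pol}_n$, and by (i) all solutions are polynomial. Together with (F5), this gives Corollary 4. For a full group, apply the same argument to its subgroup $\mathrm{SL}(2)$, whose continuous finite-dimensional representations are completely reducible. ∎

## E Derivation for lattices

We prove Theorem 3(d). The dimension bound is Lemma D.2. By (i), $\mathcal K^p=\bigoplus_n\mathcal K^p_n$, where $\mathcal K_n^p$ consists of the solutions that are homogeneous of degree $n$. A homogeneous function of degree $n$ belongs to $\mathcal K_n^p$ exactly when it is $p$-integrable on $\mathbb S$, takes values in $V_n$, and satisfies $k\circ\gamma=\rho_n(\gamma)k$ for all $\gamma\in\Gamma$.

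### E.1 An estimate over shadows

The singular value decomposition gives
$$P_\gamma:=\gamma/\|\gamma\|=u_\gamma\otimes\ell_\gamma+O(\|\gamma\|^{-2}),\qquad|P_\gamma z|\ge|\ell_\gamma(z)|,$$
with $u_\gamma$ and $\ell_\gamma$ of norm one. For fixed $0<\eta<1$ put
$$B_\gamma=\{z\in\mathbb S:|\ell_\gamma(z)|\ge\eta\},\qquad\Gamma_R=\{\gamma\in\Gamma:R/2<\|\gamma\|\le R\}.$$

**Lemma E.1.** There is a constant $C=C(\Gamma,\eta)$ such that, for all $R$ and all $f$ homogeneous of degree $n\ge0$,
$$R^{-2}\sum_{\gamma\in\Gamma_R}\|f\circ P_\gamma\|^p_{L^p(B_\gamma)}\le C\,\|f\|^p_{L^p(\mathbb S)}.$$

*Proof.* The circle map $z\mapsto y=\gamma z/|\gamma z|$ has Jacobian $|\gamma z|^{-2}\ge R^{-2}$, and $|f(P_\gamma z)|\le|f(y)|$. So each summand is at most $R^2\int_{I_\gamma}|f|^p$, where $I_\gamma$ is the image of $B_\gamma$. It remains to bound the overlap of the sets $I_\gamma$.

If $y\in I_\gamma$, then $|\gamma^{-1}y|\le2/(\eta R)$. Let $h\in\mathrm{SL}(2)$ have the columns $Ry$ and $y^\perp/R$. Since $\|\gamma^{-1}\|=\|\gamma\|\le R$, the columns of $\gamma^{-1}h$ have lengths at most $2/\eta$ and $1$. So $\gamma^{-1}h$ lies in a fixed compact set $Q\subset\mathrm{GL}(2)$. For a given $y$ there are at most $\#(\Gamma\cap QQ^{-1})<\infty$ such $\gamma$. ∎

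### E.2 From kernels to intertwiners

Let $0\ne k\in\mathcal K_n^p$ and $U=\langle k\rangle$, and let $\pi$ be as in (7). We claim that
$$U\subset V_n^+,\qquad\ker\pi\subset V_n^-,\qquad U\not\subset V_n^-.\tag{8}$$

The expression $\|Ak\|_{L^p(\mathbb S)}$ is a norm on $A\in\mathrm{End}(U)$. The length of $\mathbb S\setminus B_\gamma$ tends to zero with $\eta$, uniformly in $\gamma$. By absolute continuity of the integral we can therefore fix $\eta$ such that
$$\|A\|\le C\,\|Ak\|_{L^p(B_\gamma)}\qquad\text{for all }A\text{ and }\gamma.\tag{9}$$

**First claim.** Put $A_\gamma=\|\gamma\|^{-n}\rho_n(\gamma)|_U$, so that $A_\gamma k=k\circ P_\gamma$. By (9) and Lemma E.1, $R^{-2}\sum_{\Gamma_R}\|A_\gamma\|^p$ is bounded. Summing over the shells $\Gamma_{R/2^i}$, $i\ge0$, gives $U\subset V_n^+$.

**Second claim.** Given $\varepsilon>0$, choose a $U$-valued function $k'$, homogeneous of degree $n$ and continuous away from $0$, with $\|k-k'\|_{L^p(\mathbb S)}<\varepsilon$. Define
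$$A_\gamma'v=\langle\ell_\gamma^n,\pi v\rangle\,k'(u_\gamma).$$
This operator vanishes on $\ker\pi$, and $A'_\gamma k(z)=k'(\ell_\gamma(z)u_\gamma)$. By uniform continuity of $k'$ on the annulus $\eta\le|x|\le1$, the difference $k'\circ P_\gamma-A'_\gamma k$ tends to zero uniformly on $B_\gamma$ as $\|\gamma\|\to\infty$. Applying (9) to $A_\gamma-A'_\gamma$ gives
$$\|A_\gamma|_{\ker\pi}\|\le C\,\|(k-k')\circ P_\gamma\|_{L^p(B_\gamma)}+o(1).$$
By Lemma E.1 and (F3),
$$\limsup_{R\to\infty}R^{-2}\sum_{\gamma\in\Gamma_R}\|A_\gamma|_{\ker\pi}\|^p\le C'\varepsilon^p,$$
with $C'$ independent of $\varepsilon$. So the limit is zero, and summing over shells gives $\ker\pi\subset V_n^-$.

**Third claim.** Since $U$ maps onto $S_n$, we have $\|\rho_n(\gamma)|_U\|\ge c\|\gamma\|^n$ for some $c>0$. By (F3), $\#\Gamma_R\asymp R^2$ for large $R$. Hence $m_n(v,R)$ cannot tend to zero for all $v$ in a basis of $U$.

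By (8), there is a unique $T\in\mathrm{Hom}_G(S_n,V_n^+/V_n^-)$ with $k(x)\equiv T(x^n)$ modulo $V_n^-$, and $T\ne0$. The assignment $k\mapsto T$ is thus linear and injective.

### E.3 From intertwiners to kernels

Let $T\ne0$, and let $U\subset V_n^+$ be any subrepresentation with image $T(S_n)$. By (iii), $T$ is injective. So there is an equivariant surjection $\pi:U\to S_n$ such that $T\pi$ is the quotient map. We construct a $U$-valued $k\in\mathcal K_n^p$ with $\pi(k(x))=x^n$.

**Step 1: a bounded family of equivariant functions.** For $\Psi\in C_c(\mathrm{SL}(2),U)$ and $t\ge1$ put
$$\Theta_t\Psi(h)=t^{-n}\sum_{\gamma\in\Gamma_+}\rho_n(\gamma)\,\Psi(\gamma^{-1}ha_t).$$
Then $\Theta_t\Psi(\gamma h)=\rho_n(\gamma)\Theta_t\Psi(h)$ for $\gamma\in\Gamma_+$. Let $h$ range over a compact set $Q$, and let $\Psi$ be supported in a compact set $Q'$. The following hold with constants depending only on $Q$, $Q'$ and $\Gamma$.

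- For each $h$, the number of non-zero terms is bounded, by discreteness.
- Only terms with $\|\gamma\|\le Ct$ occur.
- Each term is supported on a subset of $Q$ of Haar measure at most $Ct^{-2}$. Indeed, it forces $he_1\in t^{-1}\gamma Q'e_1$, a set of area at most $Ct^{-2}$. The image of Haar measure on $Q$ under $h\mapsto he_1$ has bounded density.

Since $U\subset V_n^+$, it follows that
$$\int_Q|\Theta_t\Psi|^p\,dh\le C\,\|\Psi\|_\infty^p\;t^{-np-2}\sum_{\|\gamma\|\le Ct}\|\rho_n(\gamma)|_U\|^p\le C'\,\|\Psi\|_\infty^p\tag{10}$$
uniformly in $t$.

**Step 2: asymptotic invariance under shears.** We have $s_ua_t=a_ts_{u/t^2}$. Hence
$$\Theta_t\Psi(hs_u)-\Theta_t\Psi(h)=\Theta_t\big[\Psi(\,\cdot\,s_{u/t^2})-\Psi\big](h).$$
By (10) and the uniform continuity of $\Psi$, this tends to zero in $L^p_{\rm loc}$ for each $u$.

**Step 3: the image in $S_n$.** Choose a linear right inverse $\sigma$ of $\pi$. Choose $\beta\in C_c(\mathrm{SL}(2))$ such that $\Phi(h)=\sum_{\gamma\in\Gamma_+}\beta(\gamma^{-1}h)$ has mean one on $\Gamma_+\backslash\mathrm{SL}(2)$. Take $\Psi(h)=\beta(h)\,\sigma((he_1)^n)$. Since $a_te_1=te_1$,
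$$\pi\,\Theta_t\Psi(h)=\Phi(ha_t)\,(he_1)^n.$$
By mixing, this converges to $(he_1)^n$ when tested against compactly supported continuous functions.

**Step 4: the limit.** By (10), the $U$-valued measures $\Theta_t\Psi\,dh$ converge vaguely along some sequence $t\to\infty$. The limit $\mu$ is left $\Gamma_+$-equivariant and right $N$-invariant, and $\pi\mu=(he_1)^n\,dh$.

Let $F$ be the density of the absolutely continuous part of $\mu$. Left and right translations preserve Haar measure, and the Lebesgue decomposition is unique. So $F$ has the same equivariance and invariance, and $\pi F(h)=(he_1)^n$. Moreover, $F\in L^p_{\rm loc}$. This is automatic for $p=1$, and follows from (10) by weak compactness for $p>1$.

Since $\mathrm{SL}(2)/N=\mathbb R^2\setminus\{0\}$, we can write $F(h)=k(he_1)$. Here $k\in L^p_{\rm loc}(\mathbb R^2\setminus\{0\},U)$ solves the constraint for $(\Gamma_+,\rho_n)$, and $\pi(k(x))=x^n$.

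Using (i) for $\Gamma_+$, replace $k$ by its homogeneous part of degree $n$. This preserves all these properties, and $k$ is now $p$-integrable on $\mathbb S$. If there is an element $\delta\in\Gamma\setminus\Gamma_+$, replace $k$ by $\frac12\big(k+\rho_n(\delta)^{-1}k\circ\delta\big)$. We obtain a $U$-valued $k\in\mathcal K_n^p$ with $k(x)\equiv T(x^n)$. This proves (4).

### E.4 The limit formula

By the injectivity shown in E.2, the kernel constructed in E.3 equals $k_T$ for every choice of $U$. So every such $U$ contains $\langle k_T\rangle$, which itself has image $T(S_n)$. Hence $U_T=\langle k_T\rangle$, and a lift $\tilde T$ of $T\neq0$ satisfies $\pi\tilde T=\mathrm{id}$.

By homogeneity it suffices to prove (5) at the points $x=(\xi,1)$ given by Lemma D.1 for $k_T$. Every subsequence has a further subsequence along which $P_{\gamma_j}\to x\otimes\ell$ and $z_j=P_{\gamma_j}^{-1}x\to z$. Necessarily $\ell(z)=1$. Lemma D.1 gives $A_{\gamma_j}k_T\to\ell^n\,k_T(x)$ locally in measure. By (F1), this means that $A_{\gamma_j}\to A$ in $\mathrm{End}(U_T)$, where $Av=\langle\ell^n,\pi v\rangle\,k_T(x)$. Therefore
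$$\rho_n(\gamma_j)\tilde T\big((\gamma_j^{-1}x)^n\big)=A_{\gamma_j}\tilde T(z_j^n)\longrightarrow\ell(z)^nk_T(x)=k_T(x).$$
This completes the proof of Theorem 3. ∎

## F Derivation for continuous kernels

We prove Theorem 5. The space $C_n^+$ exists by the argument of B.2. The extension $\rho_n$ is multiplicative, and the singular matrices form an ideal of $\mathcal M$. So $C_n^-$ is $\mathcal M$-invariant.

**Singular elements of $\mathcal M$.** A non-zero singular $P\in\mathcal M$ is a multiple of a limit of $\gamma_j/\|\gamma_j\|$, so its image lies in $\Lambda$. Its kernel is the image of its adjugate, a multiple of a limit of $\pm\gamma_j^{-1}/\|\gamma_j\|$, and so also lies in $\Lambda$. The pairs (image, kernel) that occur form a non-empty, closed, $\Gamma\times\Gamma$-invariant set. By (F2) this set is $\Lambda\times\Lambda$. Thus the singular elements are exactly the $x\otimes\ell$ with $x\in L$ and $\ker\ell\in\Lambda$.

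**Finite dimension.** The group $G_1=G\cap\mathrm{SL}(2)$ is normal in $\Gamma$ and contains all commutators. By (F2) it is infinite, and its limit set, being non-empty, closed and $\Gamma$-invariant, equals $\Lambda$. By (F4), a continuous solution on $L$ is determined by its values at two fixed points $\pm x_0$.

**Homogeneity.** We show that Proposition D.4 holds for a finite-dimensional space $E$ of continuous functions on $L$ that is invariant under $G$ and $\mathbb R^*$. Such a space is $\mathcal M$-invariant. So for $f\in E$, $x\in L$ and $\varphi(t)=f(tx)$, it contains $\varphi\circ\ell$ whenever $\ker\ell\in\Lambda$. By Lemma D.3, $\varphi$ is analytic away from $0$.

Choose $2(\dim E+1)$ points of $\Lambda$ in cyclic order, and let the forms $\ell_i$ have every second one as their kernels. There is a non-trivial relation $\sum c_i\,\varphi\circ\ell_i=0$ on $L$. On each open sector cut out by these kernels, the left-hand side is analytic. It vanishes on rays that accumulate inside the sector, because $\Lambda$ is perfect. So the relation holds on the whole plane, and $\varphi$ is a polynomial.

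The rest of the proof of Proposition D.4 applies unchanged. So do its consequences (i) and (ii), and the argument for completely reducible $V$.

**Every $T$ gives a solution.** For $n=0$, continuity at the zero matrix gives $C_0^+=V^G$ and $C_0^-=0$, and (6) describes the constant solutions. Let $n\ge1$. By continuity, $T$ intertwines the actions of all of $\mathcal M$.

Let $P\ne0$ be singular, and let $Q\in\mathcal M$ be a rank-one projection with the same image. Then $QP=P$, so
$$\rho_n(P)T(z^n)=\rho_n(Q)\,T\big((Pz)^n\big).$$
Also $\rho_n(0)=0$. Hence the value in (6) depends only on $Pz$, and $k_T$ is well defined on $L$. Replacing $P$ by $tgP$ shows that $k_T$ is homogeneous and steerable.

Near a non-zero point of $L$, fix a form $\ell$ with $\ker\ell\in\Lambda$ that does not vanish there. Then $k_T(x)=\rho_n\big(x\otimes\ell/\ell(x)\big)T(x^n)$, which is continuous. Continuity at $0$ follows from homogeneity. Finally, $k_T(x)\equiv T(x^n)$ modulo $C_n^-$, and the $x^n$ with $x\in L$ span $S_n$. So $T\mapsto k_T$ is injective.

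**Every solution arises.** Let $k\ne0$ be a continuous homogeneous solution of degree $n$, with span $U$ and with $\pi$ as in (7). On $U$, the operator $t^n\rho(g)$ sends $k(z)$ to $k(tgz)$. Using a basis of $U$ made of values of $k$, we see that it extends continuously to $\mathcal M$. So $U\subset C_n^+$, and $\rho_n(P)k(z)=k(Pz)$ for $P\in\mathcal M$ and $z\in L$.

For $P=x\otimes\ell$ this reads $\rho_n(P)v=\langle\ell^n,\pi v\rangle k(x)$. Hence $\ker\pi\subset C_n^-$, and there is an intertwiner $T$ with $k(z)\equiv T(z^n)$ modulo $C_n^-$. Then $k(Pz)=k_T(Pz)$ for singular $P$ and $z\in L$. Every point of $L$ has this form, so $k=k_T$. ∎

## G Derivation for the modular group

We use the Eichler–Shimura theorem [23, Chapter 8] in the following form. For a cusp form $f=\sum a_me^{2\pi imz}$ of weight $n+2$, put $\tilde f(z)=\sum a_mm^{-n-1}e^{2\pi imz}$. For each $\gamma\in\mathrm{SL}(2,\mathbb Z)$, the function
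$$(\gamma_{21}z+\gamma_{22})^n\tilde f(\gamma z)-\tilde f(z)$$
is a polynomial of degree at most $n$. Homogenizing these polynomials and taking real parts gives a cocycle. This defines a real-linear isomorphism from the cusp forms onto the classes of cocycles with $c_{s_1}\in\{q\circ s_1-q:q\in\mathrm{Pol}_n\}$. The last condition is equivalent to $c_{s_1}(e_1)=0$.

**Proof of Proposition 6.** The $S_n$-component of a solution is itself a solution, and is polynomial by Corollary 4. The $S_m$ are pairwise non-isomorphic irreps, and $S_n$ has odd dimension, so its endomorphisms are scalar. This component is therefore a multiple of $x^n$. If it vanishes, the other component is invariant, hence constant by Lemma D.2. So the dimension is $1$ or $2$. It is $2$ exactly when some $E\in L^p_{\rm loc}$ satisfies
$$E\circ\gamma-E=c_\gamma\qquad\text{for all }\gamma.\tag{11}$$
By (i), we may take $E$ homogeneous of degree $n$.

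Suppose $c_{s_1}(e_1)\ne0$, and put $e(\xi)=E(\xi,1)$. Then $e(\xi+1)-e(\xi)$ is a polynomial of degree exactly $n$, so $\big|\int_m^{m+1}e\,\big|\asymp m^{n+1}$ for large $m$. It follows that
$$\int_{\mathbb S}|E|=2\int_{\mathbb R}|e(\xi)|\,(1+\xi^2)^{-n/2-1}\,d\xi=\infty,$$
so (11) has no locally integrable solution.

Suppose $c_{s_1}(e_1)=0$, and let $f$ be the cusp form belonging to the class of $c$. If $f\ne0$, then $n\ge10$. Hecke's bound $a_m=O(m^{n/2+1})$ shows that $\tilde f$ converges uniformly on the closed upper half-plane, so its transformation law extends to the real line. The function $E_f(x)=x_2^n\,\mathrm{Re}\,\tilde f(x_1/x_2)$, extended by zero to $x_2=0$, is continuous and satisfies (11) up to a coboundary. Adding a suitable $q\in\mathrm{Pol}_n$ removes the coboundary. For $f\ne0$, the function $E_f(\cdot,1)$ is periodic and non-constant, so $E_f+q$ is not a polynomial. ∎
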